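# Effects of width-dependent weight decay on AdamW: the exact collapse threshold for two-layer ReLU networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Consider a two-layer ReLU network of width $m$ with output scale $m^{-a}$ and weight decay $m^{-\delta}$. Eshima and Yamada proved that zero is the only minimizer of the regularized loss when $\delta<a$ and $m$ is large. They observed that SGD then collapses while AdamW does not, and left the explanation open. We prove that AdamW has its own collapse threshold, which is exactly $\delta=(a-1)/2$. Below it, the long-run output vanishes as the width grows. Above it, the training loss falls a constant below that of the zero network and stays there forever. For $\delta>a/2$ we prove more: the loss never rises by more than an arbitrarily small amount, and from a kernel-regime initialization it stays arbitrarily close to the unregularized global optimum. These results concern discrete AdamW with momentum, bias correction and shuffled mini-batches, on arbitrary data in any dimension. The learning rate, the stabilizer and $1-\beta_2$ must be polynomially small in the width, but do not depend on the training horizon.

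## 1 Introduction

How much weight decay a wide network tolerates depends on the optimizer. For gradient descent, the regularized loss landscape gives an answer. Eshima and Yamada [1] showed that its global minima collapse to zero when the decay dominates the output scale. In their experiments AdamW [3] avoided this collapse, and they posed its explanation as an open problem.

Existing analyses of AdamW do not settle it. They describe limit points of full-batch runs that are assumed to converge [4], or treat smooth objectives with small weight decay [5, 6]. The question here concerns a nonsmooth loss and large weight decay. It also concerns times long after the decay has erased the initialization, so the parameters cannot be assumed to stay near their starting values.

In this paper, we determine the collapse threshold of AdamW over an infinite horizon. The relevant quantity is
$$K=\frac{m}{\alpha\beta^2},$$
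where $1/\alpha$ is the output scale and $\beta$ is the weight decay. We show that the lasting improvement of AdamW over the zero network is of order $\min\{1,K\}$. We then identify a second threshold, $\alpha\beta^2\ll1$, beyond which AdamW retains any fit it has reached. Related work is discussed in Appendix A, and all proofs are in Appendix B.

**Problem Setting.** Let $X\in\mathbb R^{n\times d}$ have rows $x_i$. The network with parameters $\theta=(u_j,\omega_j)_{j=1}^m$ has outputs
$$f_\theta=\frac1\alpha\sum_{j=1}^m\omega_j(Xu_j)_+\in\mathbb R^n .$$
The loss is $\ell(f)=\sum_i\ell_i(f_i)$, where each $\ell_i\ge0$ is convex with a 1-Lipschitz derivative. This covers the squared and logistic losses. Put
$$V_*=\operatorname{span}\{(Xu)_+:u\in\mathbb R^d\},\qquad \ell_*=\inf_{V_*}\ell .$$
Thus $\ell_*$ is the optimal unregularized loss over all widths. Our only assumption on the data is $\ell_*<\ell(0)$, without which there is nothing to learn. We write $f_t=f_{\theta_t}$ and call $\Delta_t=\ell(0)-\ell(f_t)$ the **gain**.

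An epoch has $E\le n$ steps, whose mini-batches $I_t$ partition $[n]$. The partition and its order may change arbitrarily between epochs. Let $g_t$ be the gradient of $E\sum_{i\in I_t}\ell_i$ at $\theta_{t-1}$, with any value in $[0,1]$ as the derivative of ReLU at zero. **SGD** is the iteration $\theta_t=(1-\eta\beta)\theta_{t-1}-\eta g_t$. **AdamW** starts from $\mu_0=v_0=0$ and sets, coordinatewise,
$$\mu_t=\beta_1\mu_{t-1}+(1-\beta_1)g_t,\qquad v_t=\beta_2v_{t-1}+(1-\beta_2)g_t^2,$$
$$\theta_t=(1-\eta\beta)\theta_{t-1}-\eta\,\frac{\hat\mu_t}{\sqrt{\hat v_t}+\epsilon},\qquad \hat\mu_t=\frac{\mu_t}{1-\beta_1^t},\quad \hat v_t=\frac{v_t}{1-\beta_2^t},$$
where $0\le\beta_1\le\beta_2<1$ and $\epsilon>0$. **Adam with $\ell_2$-regularization** [2] omits the factor $1-\eta\beta$ and replaces $g_t$ by $g_t+\beta\theta_{t-1}$.

Gaussian initialization means independent $N(0,\tau^2)$ coordinates. The width-dependent setting is $\alpha=m^a$, $\tau=m^{-b}$, $\beta=m^{-\delta}$, so that $K=m^{1-a+2\delta}$. We write $\bar K=\max\{1,K\}$.

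Positive constants $c,C$ may change from line to line. They depend on $X,\ell,\beta_1$ and on quantities declared fixed, but never on $m$, $t$ or the mini-batches.

## 2 Effects of width-dependent weight decay on training

### 2.1 Collapse under SGD and Adam

Theorem 1 is the baseline. It turns the landscape result of [1] into a statement about training, and shows that AdamW can escape it only when $\epsilon$ is small.

**Theorem 1.** *Let $\theta_0$ be arbitrary and put $Q=1+m(\|\theta_0\|_\infty+\eta)^2/\alpha$.*

*(1) If $\alpha\beta\ge C$ and $\eta\beta\le Q^{-2}$, then SGD satisfies $\theta_t\to0$.*

*(2) Fix $\beta_2$. If $\alpha\beta\ge CQ$, then Adam with $\ell_2$-regularization satisfies $\limsup_t\|\theta_t\|_\infty\le C\eta$.*

*(3) If $\alpha\beta\epsilon\ge CQ$ and $\eta\beta\le1$, then AdamW satisfies $\theta_t\to0$.*

### 2.2 The collapse threshold of AdamW

From now on the optimizer is AdamW. We collect the conditions on its tuning in one number,
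$$\kappa=(1-\beta_2)^{\frac1{2d+4}}+\lambda+\frac{\eta\beta\,\log(2+1/\lambda)}{(1-\beta_2)^2},\qquad\text{where }\lambda=\alpha\beta\epsilon .$$
It is made small by choosing first $1-\beta_2$ and $\epsilon$, and then $\eta$. Theorem 2 determines the gain up to a constant factor at every step after one decay time $1/(\eta\beta)$.

**Theorem 2.** *Fix $\pi\in(0,1)$. Suppose that*
$$m\ge C,\qquad \sqrt m\,\tau^2\le\alpha,\qquad 2\beta\tau\sqrt{\log m}\le1,\qquad \kappa\le c\,(\beta\tau/\bar K)^2 .$$
*With probability at least $1-\pi$ over the Gaussian initialization, for every sequence of mini-batches and every $t\ge1/(\eta\beta)$,*
$$c\min\{1,K\}\le\Delta_t\le C\min\{1,K\},\qquad \|\theta_t\|_2^2\ge c\min\{\alpha,\,m/\beta^2\}.$$

The condition $\sqrt m\,\tau^2\le\alpha$ says that the initial output is of order at most one. It covers the neural tangent, mean-field and small-initialization regimes. The next theorem removes the condition on $\beta\tau$ and gives the threshold.

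**Theorem 3.** *Fix $\pi\in(0,1)$ and $a,b,\delta$ with $a+2b\ge1/2$. There is $p_0>0$ such that the following holds for all large $m$. If $\kappa\le m^{-p_0}$, then with probability at least $1-\pi$ over the Gaussian initialization, for every sequence of mini-batches:*

*(1) If $\delta<(a-1)/2$, then $\limsup_t\|f_t\|_2\le Cm^{1-a+2\delta}$, which tends to zero with $m$.*

*(2) If $\delta>(a-1)/2$, then $\limsup_t\ell(f_t)\le\ell(0)-c$.*

Part (1) reflects the known fact that AdamW keeps each weight of size $O(1/\beta)$ [4]. The substance is part (2), which says that this is the only obstruction.

The mechanism is a difference in homogeneity. The loss that weight decay adds through a neuron is quadratic in the size of the neuron. The loss that SGD removes is also quadratic, so a large $\alpha\beta$ wins at every size. The loss that AdamW removes is linear in the size, so only large neurons can lose ground. We show that large useful neurons cannot disappear while the gain is small. They therefore put a floor under the gain.

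### 2.3 Retention of the training fit

A **face** $F$ is a set of all $u\in\mathbb R^d$ sharing one sign vector $\operatorname{sign}(Xu)\in\{-,0,+\}^n$. Put
$$D_F=\operatorname{Diag}(\mathbf 1[Xu>0])\quad(u\in F),\qquad V_F=D_FX\operatorname{span}(F).$$
Let $\mathcal V$ be the finite family of sums of the spaces $V_F$, including $\{0\}$. We call the numbers $\ell_V=\inf_V\ell$, for $V\in\mathcal V$, the **levels**. They are the optimal values of unregularized convex problems with prescribed activation patterns. They do not depend on any hyperparameter.

**Theorem 4.** *Fix $\zeta>0$ and $R\ge1$. Suppose that $\alpha\beta^2\le c$ and $\kappa\le c/K^2$. Then for every $\theta_0$ with $\beta\|\theta_0\|_\infty\le1$ and $\ell(f_0)\le R$, and every sequence of mini-batches:*

*(1) $\ell(f_t)\le\ell(f_s)+\zeta$ for all $s\le t$.*

*(2) There is $V\in\mathcal V$ such that $|\ell(f_t)-\ell_V|\le\zeta$ for all large $t$.*

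In the width-dependent setting, Theorem 4 applies when $\delta>a/2$. It then covers every initialization of norm $O(\sqrt\alpha)$, which is the scale of the nonzero global minima in [1].

For that class of initializations, the exponent $a/2$ is exact. Suppose $\delta<a/2$. Start with one neuron of norm $O(\sqrt\alpha)$ that gives a constant gain, and set the others to zero. The zero neurons stay zero. For small $\kappa$, Proposition 8(1) gives $\limsup_t\|f_t\|_2\le C/(\alpha\beta^2)\to0$, so the gain is lost.

Combining Theorem 4 with the first phase of training gives global optimality at all later times.

**Corollary 5.** *Fix $\zeta,\pi\in(0,1)$. Assume the hypotheses of Theorem 2, with constants depending also on $\zeta$, together with $\alpha\beta^2\le c$ and $m\tau^2/\alpha\ge C$. With probability at least $1-\pi$,*
$$\ell(f_t)\le\ell_*+\zeta\qquad\text{for every }t\ge1/(\eta\beta).$$

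The corollary covers $1/2\le a+2b<1$ and $\delta>a/2$. For example, take the neural tangent scaling $a=1/2$, $b=0$, with $1/4<\delta<1/2$. The regularized loss is minimized only at zero, and SGD converges there. AdamW fits the data almost optimally and keeps the fit forever.

## 3 Relation to Numerical Experiments

We report no new experiments. For $a>0$ and the tunings above, the results give the following picture.

| Weight decay | SGD | AdamW |
|---|---|---|
| $a/2<\delta<a$ | weights tend to zero | keeps a constant gain, and retains any fit up to $\zeta$ |
| $(a-1)/2<\delta\le a/2$ | weights tend to zero | keeps a constant gain |
| $\delta<(a-1)/2$ | weights tend to zero | output vanishes as $m\to\infty$ |

The experiments in [1] found nonzero final weights for both Adam and AdamW. Our results separate the two cases. In the range of Theorem 1(2), the weights of Adam vanish with the learning rate, while the lower bound for AdamW is independent of it.

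In the mean-field scaling $a=1$ with fixed $\beta$ and $\tau$, we have $K=\beta^{-2}$. The condition on $\kappa$ in Theorem 2 then involves the width only through $m\epsilon$. Some such dependence is necessary: with fixed $\epsilon$, Theorem 1(3) shows that AdamW also collapses at sufficiently large widths. We do not claim that the numerical settings of [1] satisfy our smallness conditions.

## 4 Conclusion

Finely tuned AdamW collapses at weight decay of order $\sqrt{m/\alpha}$, whereas SGD has already collapsed at order $1/\alpha$. Well below $1/\sqrt\alpha$, the decay leaves the training fit of AdamW essentially intact.

Our results concern the training loss, the constants are not explicit, and the condition on $\beta_2$ is much stricter than practical settings. We also leave open whether Corollary 5 extends to $(a-1)/2<\delta\le a/2$.

# Appendix

## A Related Work

**Convergence and implicit bias of AdamW.** Xie and Li [4] show that if full-batch AdamW converges on a $C^1$ loss, its limit is a KKT point under the constraint $\|\theta\|_\infty\le1/\beta$. Such a statement cannot exclude collapse, since the origin is stationary. Li, Dong and Lin [5] prove stationarity rates over $N$ steps for smooth losses, under conditions that force the total decay $N\eta\beta$ to zero. Wang and Ning [6] study convergence and residence near equilibria of smooth objectives. Ding, Xiao and Toh [8] treat nonsmooth losses for a different update, whose limit points are stationary for the $\ell_2$-regularized loss. Some problem-dependent condition on $\beta_2$ is needed for mini-batch Adam in general [9, 10].

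**Hyperparameter setting and training dynamics.** The closest comparison of admissible weight decay is by Tang et al. [7]. For a two-layer convolutional network on a specific data model, they show that Adam tolerates less decay than AdamW. The scale invariance of AdamW was emphasized in [12], and the need to scale $\epsilon$ with width in [13]. The initialization regimes are those of [16]. The two cases of Lemma 12 adapt the ideas of lazy training [17] and of early growth from small initialization [18]. The levels in Theorem 4 are analogous to the subsampled convex programs that describe stationary points in [19].

**Descent for nonsmooth losses.** The first part of Lemma 7 is a version of the average-update bounds in [4, 11]. Lemma 6 is a discrete, quantitative form of the chain rule along curves used in [14]. Rates for plain subgradient descent based on switching between strata were obtained in [15].

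## B Proofs for main

Unmarked norms are Euclidean. We use $\|\nabla\ell(f)\|^2\le2\ell(f)$ and the following inequality for convex functions with 1-Lipschitz gradient [21, Theorem 2.1.5]:
$$\ell(0)\ge\ell(f)-\langle\nabla\ell(f),f\rangle+\tfrac12\|\nabla\ell(f)-\nabla\ell(0)\|^2. \tag{1}$$

### B.1 Proofs for Subsection 2.1

**Proof of Theorem 1.** We have $\|f_\theta\|\le C\|\theta\|^2/\alpha$. Hence every mini-batch gradient at $\theta$ satisfies
$$\|g\|_p\le\frac C\alpha\Bigl(1+\frac{\|\theta\|^2}\alpha\Bigr)\|\theta\|_p,\qquad p\in\{2,\infty\}. \tag{2}$$

(1) By homogeneity and convexity,
$$\langle g,\theta\rangle=2E\sum_{i\in I_t}\ell_i'(f_i)f_i\ge2E\sum_{i\in I_t}\ell_i'(0)f_i\ge-C\|\theta\|^2/\alpha .$$
As long as $\|\theta_{t-1}\|\le\|\theta_0\|$, this gives
$$\|\theta_t\|^2\le\Bigl(1-\eta\beta+\frac{C\eta}\alpha+\frac{C\eta^2Q^2}{\alpha^2}\Bigr)\|\theta_{t-1}\|^2\le\Bigl(1-\frac{\eta\beta}2\Bigr)\|\theta_{t-1}\|^2 .$$
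The claim follows by induction.

(2) Jensen's inequality and $\beta_1\le\beta_2$ give $\mu_t^2\le v_t/(1-\beta_2)$. So a coordinate moves by at most $\eta Z$ per step, where $Z=(1-\beta_1)^{-1}(1-\beta_2)^{-1/2}$. Put $M_1=16\eta Z/(1-\beta_1)$ and $M_0=\|\theta_0\|_\infty+M_1$. By (2), $\|g\|_\infty\le\beta\|\theta\|_\infty/4$ whenever $\|\theta\|_\infty\le M_0$.

Suppose that all iterates before step $t$ have sup norm at most $\min\{M,M_0\}$, where $M\ge M_1$. The vector $\hat\mu_t$ averages the vectors $g_s+\beta\theta_{s-1}$ with mean lag at most $1/(1-\beta_1)$. Hence
$$\|\hat\mu_t/\beta-\theta_{t-1}\|_\infty\le M/4+M/16 .$$
A coordinate of size at least $M/2$ therefore moves toward zero, by at most $M/16$ and by at least a positive amount independent of $t$. Any other coordinate ends the step with size at most $9M/16$.

Taking $M=M_0$ shows that the bound $M_0$ is never exceeded. Suppose that $M'=\limsup_t\|\theta_t\|_\infty\ge M_1$, and take $M=3M'/2$. The displayed bound holds up to $o(1)$ as $t\to\infty$. We obtain $M'\le9M/16<M'$, a contradiction.

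(3) While $\|\theta\|\le\|\theta_0\|$, (2) gives $\|g\|\le\beta\epsilon\|\theta\|/2$. Thus $\|\theta_t\|$ is at most $(1-\eta\beta)\|\theta_{t-1}\|$ plus $\eta\beta/2$ times a geometrically weighted average of earlier norms. So $\|\theta_t\|\le\|\theta_0\|$ for all $t$. The limit superior $M'$ of $\|\theta_t\|$ satisfies $M'\le(1-\eta\beta/2)M'$, and is zero. ∎

### B.2 A descent inequality for AdamW

**Rescaling.** From now on, $(u_j,\omega_j)$ denote the components of $\phi=\beta\theta$. We multiply $g_t$ and $\mu_t$ by $-\alpha\beta$, and $v_t$ by $(\alpha\beta)^2$. With $h=\eta\beta$ and $q=1-\beta_2$,
$$f=\frac Km\sum_j\omega_j(Xu_j)_+,\qquad \phi_t=(1-h)\phi_{t-1}+hP_t\mu_t,\qquad P_t=\frac1{(1-\beta_1^t)(\sqrt{\hat v_t}+\lambda)} .$$
Write
$$r=-\nabla\ell(f),\qquad Y=-\nabla\ell(0),\qquad \rho=\|r-Y\|,\qquad \Phi_r(u)=\langle r,(Xu)_+\rangle .$$
The assumption $\ell_*<\ell(0)$ means that $\Phi_Y\not\equiv0$. For one neuron, with $\chi_i\in[0,1]$ the ReLU derivative at $x_i\cdot u$,
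$$g^u=E\,\omega\sum_{i\in I_t}r_i\chi_ix_i,\qquad g^\omega=E\sum_{i\in I_t}r_i(x_i\cdot u)_+ . \tag{3}$$

Let $F(u)$ be the face containing $u$, and define
$$\gamma_F(r)=\max\{\langle r,D_FXe\rangle: e\in\operatorname{span}F,\ \|e\|\le1\}.$$
This seminorm vanishes exactly when $r\perp V_F$. It satisfies $|\Phi_r(u)|\le\gamma_{F(u)}(r)\|u\|$.

**Time scales.** Let $T$ be the least multiple of $E$ with $T\ge q^{-(d+1)/(d+2)}$. Let $S$ be the least multiple of $T$ with $S\ge q^{-2}\log(2+1/\lambda)$. We divide time into **rounds** of $S$ steps, and rounds into **windows** of $T$ steps. Put $H=hS$. For small $\kappa$,
$$H\le C\kappa,\qquad T^{-1/(2d+2)}\le\kappa,\qquad \sqrt{Tq}\le C\kappa. \tag{4}$$

A **block** $J=(t',t'']$ is an interval of whole epochs, and $\delta_Ju=u_{t''}-u_{t'}$. Let $A(J)$ be the set of $i$ for which the numbers $x_i\cdot u_t$, $t'\le t\le t''$, are neither all positive nor all negative. Only these indices obstruct the chain rule on $J$. Lemma 6 chooses blocks on which they matter little.

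**Lemma 6.** *Let $(u_t)$ be a sequence in $\mathbb R^d$ indexed by a block $W$. Suppose its polygonal length is at most $Z$ on each epoch and at most $\Lambda Z$ in total, where $\Lambda\ge1$. Then $W$ has a partition into blocks $J$ with*
$$\sum_J\Bigl(Z+\sum_{i\in A(J)}|x_i\cdot\delta_Ju|\Bigr)\le CZ\Lambda^{d/(d+1)} .$$

*Proof.* Scale so that $Z=1$. We prove the bound $C_k\Lambda^{k/(k+1)}$ by induction on an upper bound $k$ for the rank of $\{x_i:i\in A(W)\}$. For $k=0$, use a single block.

There is $C_*=C_*(X)$ with the following property. If $A'\subset A$ index rows with the same span, and $|x_i\cdot u|\le2l\|x_i\|$ on $A'$, then $|x_i\cdot u|\le C_*l$ on $A$.

Put $l=\Lambda^{k/(k+1)}\ge1$. Let $t'$ and $t''$ be the first and last epoch boundaries at which $\max_{i\in A(W)}|x_i\cdot u_t|\le C_*l$. Take $(t',t'']$ as one block, omitting it if it is empty or undefined. Its cost is at most $1+2nC_*l$.

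Cut the rest of $W$ greedily into at most $\Lambda/l+2$ blocks of polygonal length at most $2l$. Each such block $J$ has an endpoint where $\max_{i\in A(W)}|x_i\cdot u|>C_*l$. At that endpoint, $|x_i\cdot u|\le2l\|x_i\|$ for all $i\in A(J)$. So the rows in $A(J)$ have smaller rank than those in $A(W)$. Applying the induction hypothesis to each $J$ bounds the total cost by
$$1+2nC_*l+(\Lambda/l+2)\,C_{k-1}(2l)^{(k-1)/k}\le C_k\,l .\qquad∎$$

**Lemma 7.** *Fix $C'$ and let $B\ge1$. Suppose that $B\kappa\le c$ and $\|g_t\|_\infty\le C'B$ for $t\le t^*$. There is $C_0$, depending only on $\beta_1$, such that in every coordinate and on every interval $J\subset[1,t^*]$ of at most $S$ steps:*

*(1) $|P_t\mu_t|\le C_0q^{-1/2}$ and $\sum_{t\in J}P_t^2(g_t^2+\mu_t^2)\le C_0^2S$.*

*(2) The total variation of $\log P_t$ on $J$ is at most $CqS$.*

*Proof.* (1) Put $\bar v_t=v_t+\lambda^2$. Then $P_t^2\le(1-\beta_1)^{-2}/\bar v_t$ and $\bar v_t\ge\beta_2\bar v_{t-1}+qg_t^2$. So $g_t^2/\bar v_t\le1/q$, and
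$$q\,\frac{g_t^2}{\bar v_t}\le1-\frac{\beta_2\bar v_{t-1}}{\bar v_t}\le\log\frac{\bar v_t}{\bar v_{t-1}}+2q .$$
Since $B\le1/q$ and $q$ is small, $\log\bar v_t$ ranges over an interval of length at most $\log(1+C'^2B^2/\lambda^2)\le qS$. Summing gives $\sum_Jg_t^2/\bar v_t\le3S$. By Jensen's inequality,
$$\frac{\mu_t^2}{\bar v_t}\le\sum_{s\le t}\Bigl(\frac{\beta_1}{\beta_2}\Bigr)^{t-s}\frac{g_s^2}{\bar v_s}.$$
For small $q$ we have $\beta_1/\beta_2\le(1+\beta_1)/2$. Both claims follow, because the terms with $s$ before $J$ contribute $O(1/q)=O(S)$ in total.

(2) The quantity $\log(1/P_t)$ ranges over an interval of length at most $CqS$. Also,
$$\hat v_{t+1}\ge\beta_2\,\frac{1-\beta_2^t}{1-\beta_2^{t+1}}\,\hat v_t .$$
Hence its decreases on $J$ add up to at most $qS+\log(1/q)\le2qS$. The total variation is at most the range plus twice the sum of the decreases. ∎

When discussing one round, unprimed symbols refer to its start and primed symbols to its end. We set $\Phi_r(u)^2/\|u\|=0$ at $u=0$.

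**Proposition 8.** *Fix $R\ge1$. Let $B\ge1$, $\|\phi_0\|_\infty\le B$ and $\Delta_0\ge-R$. Put $\xi=\bar KB^4\kappa$ and suppose that $\bar K\xi\le c$. There is a constant $c_0>0$ such that:*

*(1) For all $t$, $\ \|\phi_t-(1-h)^t\phi_0\|_\infty\le2C_0\min\{1,ht+H\}$ and $\Delta_t\ge-R-1$.*

*(2) During a round, a neuron travels a distance of at most $C(1+\|(u,\omega)\|)H$, and the gain changes by at most $CK\xi$.*

*(3) For every round and neuron there is $\tilde u$ with $\|\tilde u-u\|\le C\xi$ such that, with $\gamma=\gamma_{F(\tilde u)}(r)$,*
$$\omega\,\bigl(\Phi_r(u')-\Phi_r(u)\bigr)\ge H\bigl(c_0|\omega|\gamma^2-\omega\Phi_r(u)-C\xi\bigr), \tag{5}$$
$$(\omega'-\omega)\,\Phi_r(u)\ge H\bigl(c_0\Phi_r(u)^2/\|u\|-\omega\Phi_r(u)-C\xi\bigr). \tag{6}$$

*(4) Put $\mathcal D_j=c_0\bigl(|\omega_j|\gamma_j^2+\Phi_r(u_j)^2/\|u_j\|\bigr)$ and $\mathcal D=\frac Km\sum_j\mathcal D_j$. In every round,*
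$$\Delta'-\Delta\ge H\bigl(\mathcal D-2\langle r,f\rangle-CK\xi\bigr)\ge H\bigl(\mathcal D+\rho^2-2\Delta-CK\xi\bigr). \tag{7}$$

*Proof.* Let $t^*$ be the first time at which $\Delta_t<-R-1$ or $\|\phi_t\|_\infty>B+2C_0$. Before $t^*$ we have $\|r_t\|\le C$. By (3), Lemma 7 applies up to and including $t^*$. We prove the estimates on this range, and then show that $t^*=\infty$.

**Step 1: movement.** By Lemma 7 and Cauchy–Schwarz, $h\sum|P_t\mu_t|\le C_0H$ over any $S$ consecutive steps, in each coordinate. Unroll the update and group the steps into intervals of length $S$. This bounds $\|\phi_t-(1-h)^t\phi_0\|_\infty$ both by $C_0(ht+H)$ and by $C_0H/(1-e^{-H})\le2C_0$. It also gives the travel bound in (2). Consequently, within a round,
$$\|r_t-r\|\le\|f_t-f\|\le CKB^2H, \tag{8}$$
which gives the rest of (2).

**Step 2: freezing the preconditioner.** Fix a complete round and one neuron. In Steps 2–4, $\phi,g,\mu,P$ refer to its $d+1$ coordinates. For a window $W$, put
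$$Z_W^2=\sum_{t\in W}\bigl(\|P_tg_t\|^2+\|P_t\mu_t\|^2+B^2\bigr).$$
Let $\underline P$ be the coordinatewise minimum of $P_t$ on $W$. Let $\vartheta_W$ be the smaller of $1$ and the total variation of $\log P_t$ on $W$, summed over the coordinates. Then $0\le P_t-\underline P\le\vartheta_WP_t$. By Lemma 7,
$$\sum_WZ_W^2\le CB^2S,\qquad \sum_W\vartheta_W^2\le CqS .$$
Cauchy–Schwarz and (4) now give
$$\sum_W\sqrt T\,Z_W\le CBS,\qquad \sum_W\vartheta_W\sqrt T\,Z_W\le CB\kappa S. \tag{9}$$

Apply Lemma 6 in each window with $Z=ChZ_W$ and $\Lambda=\sqrt T$. By (4) and (9), the resulting blocks satisfy
$$\sum_W\sum_{J\subset W}\Bigl(hZ_W+\sum_{i\in A(J)}|x_i\cdot\delta_Ju|\Bigr)\le CB\kappa H. \tag{10}$$

On a block $J=(t',t'']\subset W$, the momentum telescopes:
$$\sum_{t\in J}(\mu_t-g_t)=\frac{\beta_1}{1-\beta_1}(\mu_{t'}-\mu_{t''}).$$
Since $\beta_1\mu_{t'}=\mu_{t'+1}-(1-\beta_1)g_{t'+1}$, the product of $\underline P$ with this sum has norm at most $CZ_W$. Let $\bar g_J$ be the mean of $g_t$ on $J$. In the update, replace $P_t$ by $\underline P$, then $\mu_t$ by $g_t$, and $\phi_{t-1}$ by $\phi$. By (9), (10) and Step 1, respectively,
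$$\delta_J\phi=h|J|\,(\underline P\,\bar g_J-\phi)+e_J,\qquad \sum_J\|e_J\|\le CB\kappa H. \tag{11}$$

**Step 3: a lower bound on $\underline P$.** The number $\hat v_t$ averages the $g_s^2$ with weights proportional to $\beta_2^{t-s}$. The root mean square lag is at most $C/q$. The neuron moves by at most $CBhq^{-1/2}$ per step, and (3) gives $\|g^u\|\le C|\omega|$ and $|g^\omega|\le C\|u\|$ at all earlier times. Since $Bhq^{-3/2}$, $BH$ and $\lambda$ are all $O(\xi)$,
$$\underline P^u\ge\frac c{|\omega|+\xi},\qquad \underline P^\omega\ge\frac c{\|u\|+\xi}. \tag{12}$$

**Step 4: the inequalities for one neuron.** Let $\bar\chi_i\in[0,1]$ be the mean ReLU derivative over the visits to sample $i$ in $J$. Put $n_J=\sum_ir_i\bar\chi_ix_i$. Each epoch visits each sample once, so (3) and (8) give
$$\bar g_J^u=\omega n_J+O(\xi/B),\qquad \bar g_J^\omega=\Phi_r(u)+O(\xi/B). \tag{13}$$

Let $A$ be the index set $A(\cdot)$ of the whole round. For $i\in A$ we have $|x_i\cdot u|\le CBH$. For $i\notin A$ we have $\bar\chi_i=\mathbf 1[x_i\cdot u>0]$. Hence $\langle n_J,u\rangle=\Phi_r(u)+O(BH)$.

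Let $\tilde u$ be the point nearest to $u$ in the cone
$$\{e:\ x_i\cdot e=0\ \ (i\in A),\quad \operatorname{sign}(x_i\cdot u)\,x_i\cdot e\ge0\ \ (i\notin A)\}.$$
Hoffman's bound [20] states that the distance to a nonempty polyhedron is at most a constant, depending only on the constraint matrix, times the largest constraint violation. Only finitely many matrices occur here, so $\|\tilde u-u\|\le CBH\le C\xi$.

Take $e\in\operatorname{span}F(\tilde u)$. If $x_i\cdot\tilde u=0$, then $x_i\cdot e=0$. Otherwise $i\notin A$ and $\bar\chi_i=\mathbf 1[x_i\cdot\tilde u>0]$. Therefore $\langle n_J,e\rangle=\langle r,D_{F(\tilde u)}Xe\rangle$, and $\|n_J\|\ge\gamma$ for every block.

The increment of $\Phi_r(u_t)$ on $J$ differs from $\langle n_J,\delta_Ju\rangle$ by at most $C\sum_{i\in A(J)}|x_i\cdot\delta_Ju|$. By (10), (13) and then (11),
$$\begin{aligned}\omega\bigl(\Phi_r(u')-\Phi_r(u)\bigr)&=\sum_J\langle\bar g_J^u,\delta_Ju\rangle+O(\xi H)\\&=\sum_Jh|J|\,\langle\bar g_J^u,\underline P^u\bar g_J^u\rangle-H\omega\Phi_r(u)+O(\xi H).\end{aligned}$$
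By (12) and (13),
$$\langle\bar g_J^u,\underline P^u\bar g_J^u\rangle\ge c\,\frac{\omega^2\gamma^2/2-C\xi^2}{|\omega|+\xi}\ge c_0|\omega|\gamma^2-C\xi .$$
This proves (5). In the same way,
$$(\omega'-\omega)\Phi_r(u)=\sum_Jh|J|\,\underline P^\omega(\bar g_J^\omega)^2-H\omega\Phi_r(u)+O(\xi H).$$
Since $|\Phi_r(u)|\le C\|u\|$, (12) and (13) give $\underline P^\omega(\bar g_J^\omega)^2\ge c_0\Phi_r(u)^2/\|u\|-C\xi$. This proves (6).

**Step 5: the loss.** Smoothness gives $\Delta'-\Delta\ge\langle r,f'-f\rangle-\frac12\|f'-f\|^2$. The last term is $O(K\xi H)$ by (8). For each neuron, $\omega'\Phi_r(u')-\omega\Phi_r(u)$ equals the sum of the left sides of (5) and (6), up to $O(B^2H^2)$. Summing over the neurons proves the first inequality in (7). The second follows from (1), which reads $\langle r,f\rangle\le\Delta-\rho^2/2$.

In particular, $\Delta'\ge(1-2H)\Delta-H$, so $\Delta\ge-R$ at the end of every complete round. By Step 1, $\Delta_t\ge-R-1$ and $\|\phi_t\|_\infty\le B+2C_0$ for all $t\le t^*$. Hence $t^*=\infty$. ∎

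### B.3 Proofs for Subsection 2.2

Lemma 9 and Proposition 10 assume the hypotheses of Proposition 8. They concern rounds in which all neurons have norm at most a fixed $B_*\ge1$. For a neuron and a sign $s\in\{\pm1\}$, write
$$p=s\,\Phi_Y(u),\qquad w=s\,\omega .$$

**Lemma 9.** *There are $c_1\in(0,1]$ and $C_1$ such that:*

*(1) If $|p|\ge C_1\xi$ and $\rho\le c_1$, then $\gamma\ge c_1$.*

*(2) If $p,w\ge\sqrt\xi$ and $p\ge\psi\|u\|$ with $\psi\in(0,1]$, then*
$$p'-p\ge H(c_1-p-C\rho),\qquad w'-w\ge H\bigl(c_1\psi-w-C\rho/\psi-C\sqrt\xi\bigr).$$

*Proof.* (1) For large $C_1$ we have $\Phi_Y(\tilde u)\ne0$, so $\gamma_{F(\tilde u)}(Y)>0$. There are finitely many faces, and $|\gamma_F(r)-\gamma_F(Y)|\le C\rho$.

(2) For small $\rho$, divide (5) by $w$ and use (1). Replacing $r$ by $Y$ then costs $O(\rho H)$. After decreasing $c_1$, this gives the first inequality.

If $\rho\le c\psi$, then $s\Phi_r(u)\ge p/2$. Dividing (6) by $s\Phi_r(u)$ gives the second inequality.

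For larger $\rho$, both inequalities follow from $|p'-p|+|w'-w|\le CH$ by enlarging $C$. ∎

The next proposition is the central step: AdamW keeps a fixed fraction of any gain forever.

**Proposition 10.** *Let $G\in(0,1]$ and $K\xi\le cG$. Suppose that $\Delta\ge G$ at the start of some round, and that all neurons have norm at most $B_*$ from then on. Then $\Delta_t\ge cG$ at all later steps.*

*Proof.* We choose constants in the following order.

- Put $p_*=\min\{c_1,c_0c_1^2/4\}$ and $\psi=p_*/(2B_*)$.
- Choose $\rho_*\le c_1$ and $c_2>0$ so that $\mathcal D_j\ge c_2$ whenever $|\Phi_Y(u_j)|\ge p_*/2$ and $\rho\le\rho_*$. The second term of $\mathcal D_j$ makes this possible.
- Choose $0<w_*\le c_1\psi/2$ so that $4w_*|\Phi_Y(u)|\le c_2$ whenever $\|u\|\le B_*$.

Call a neuron **strong** if $p\ge p_*$ and $w\ge w_*$ for $s=\operatorname{sign}\omega$. A superscript $(k)$ denotes the start of round $k$.

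**Step 1: only strong neurons can lose ground.** Suppose $\rho\le\rho_*$. By convexity, $\Delta\le\langle Y,f\rangle=\frac Km\sum_jw_jp_j$, with signs chosen so that $w_j=|\omega_j|$. A neuron that is not strong falls into one of three cases.

- If $p_j\le C_1\xi$, then $4w_jp_j\le C\xi$.
- If $C_1\xi<p_j<p_*$, then $4w_jp_j\le c_0c_1^2w_j\le\mathcal D_j$ by Lemma 9(1).
- If $p_j\ge p_*$ and $w_j<w_*$, then $4w_jp_j\le c_2\le\mathcal D_j$.

A strong neuron has $4w_jp_j\le C_2$ for a constant $C_2$. Therefore
$$\mathcal D\ge4\Delta-C_2\,\frac Km\,\#\{\text{strong neurons}\}-CK\xi. \tag{14}$$

**Step 2: strong neurons persist while the gain is small.** Let $\Delta_*\le\rho_*^2/3$ be a small constant. We may assume $CK\xi\le\Delta_*$. Suppose that $0\le\Delta^{(i)}\le\Delta_*$ for $k_0\le i\le k$. By (7),
$$\Delta^{(i+1)}-(1-H)\Delta^{(i)}\ge H\bigl((\rho^{(i)})^2-2\Delta_*\bigr).$$
Summing with geometric weights gives
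$$H\sum_{i=k_0}^{k-1}(1-H)^{k-1-i}(\rho^{(i)})^2\le3\Delta_* .$$
By Cauchy–Schwarz, the same weighted sum of the $\rho^{(i)}$ is at most $\sqrt{3\Delta_*}$.

Take a neuron that is strong at round $k_0$, and keep its sign $s$ fixed. Unrolling Lemma 9(2) shows by induction on $k$ that
$$p^{(k)}\ge p_*-C\sqrt{\Delta_*}\ge p_*/2,\qquad w^{(k)}\ge w_*-C\sqrt{\Delta_*}\ge w_*/2,$$
provided $\Delta_*$ and $\xi$ are small. These bounds keep the hypotheses of Lemma 9(2) valid for the next round. In particular, this neuron has $\mathcal D_j\ge c_2$ at round $k$ whenever $\rho^{(k)}\le\rho_*$.

**Step 3: a floor for the gain.** Replacing $G$ by $\Delta_*G$, assume $G\le\Delta_*$. Consider a maximal run of later rounds that start with $\Delta<G$, and let $k_1$ be its first round. By (7), $\Delta^{(k_1)}\ge G/2$. Define the nondecreasing sequence
$$N_k=\frac Km\,\#\{j:\ j\text{ is strong at the start of some round in }[k_1,k]\}.$$
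Put $c_3=\min\{1/2,\,c_2/(8C_2)\}$. We show by induction that $\Delta^{(k)}\ge c_3G$ throughout the run.

A round with $\rho>\rho_*$ does not decrease $\Delta$, by (7) and $3\Delta_*\le\rho_*^2$. So consider rounds with $\rho\le\rho_*$.

While $N_k\le G/(2C_2)$, (7) and (14) give $\Delta'-\Delta\ge H(2\Delta-G/2-CK\xi)$. Thus $\Delta\ge G/2$ up to and including the first round with $N_k>G/(2C_2)$.

From that round on, the induction hypothesis allows us to apply Step 2. It gives $\mathcal D\ge c_2N_k\ge4c_3G$. By (7),
$$\Delta'\ge(1-2H)\Delta+2Hc_3G,$$
which completes the induction. Proposition 8(2) extends the bound to the steps inside each round. ∎

We next record a fact about the loss. It is needed because the outputs can be unbounded on a sublevel set, as for the logistic loss.

**Lemma 11.** *Let $V\subset\mathbb R^n$ be a subspace. Let $f^k=y^k+e^k$ with $y^k\in V$, and suppose that $e^k$ and $\ell(f^k)$ are bounded. Suppose that $r^k=-\nabla\ell(f^k)$ converges to some $r^\infty\perp V$. Then $\langle r^k,y^k\rangle\to0$. If also $e^k\to0$, then $\ell(f^k)\to\inf_V\ell$.*

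*Proof.* It suffices to treat subsequences along which the coordinates of $y^k$ in a set $I$ converge and the others tend to $\pm\infty$.

If $y^k_i\to+\infty$, then $\ell_i$ is nonincreasing, since it is convex and $\ell_i(f_i^k)$ is bounded. So $x|\ell_i'(x)|\le2(\ell_i(x/2)-\ell_i(x))\to0$ as $x\to\infty$. Hence $r_i^ky_i^k\to0$ and $r_i^\infty=0$. The case $y^k_i\to-\infty$ is symmetric.

The restriction of $V$ to the coordinates in $I$ is closed. So on $I$, the limit of $y^k$ agrees with some $y\in V$. Therefore $\langle r^k,y^k\rangle\to\langle r^\infty,y\rangle=0$.

Now let $e^k\to0$. For every $y\in V$, convexity gives $\ell(f^k)\le\ell(y)+\langle r^k,y-f^k\rangle=\ell(y)+o(1)$. Also $\ell(f^k)=\ell(y^k)+o(1)\ge\inf_V\ell-o(1)$. ∎

It remains to produce a first gain. Put $\sigma=\beta\tau$, so that neuron $j$ starts at $\sigma z_j$ with $z_j$ standard Gaussian. We have $\mathbb E\|f_0\|^2\le CK^2\sigma^4/m$, and $K\sigma^2/\sqrt m=\sqrt m\,\tau^2/\alpha\le1$. Hence, for large $m$, with probability at least $1-\pi/2$,
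$$|\Delta_0|\le\frac{CK\sigma^2}{\sqrt m}\le C,\qquad \frac1m\sum_j\|z_j\|^2\le C,\qquad \max_j\|z_j\|_\infty\le2\sqrt{\log m}. \tag{15}$$
With probability tending to one, each of finitely many fixed nonempty open sets also contains at least $cm$ of the $z_j$. We work on these events.

Under the hypotheses of Theorem 2, Proposition 8 applies with $B=1$ and $\xi\le c\sigma^2/\bar K$, and all neurons remain bounded by a constant.

**Lemma 12.** *Assume the hypotheses of Theorem 2.*

*(1) Fix $\zeta>0$. Some round starts at a step $t\le1/h$ with $\Delta\ge\min\{\ell(0)-\ell_*-\zeta,\ cK\sigma^2\}$.*

*(2) Some round starts at a step $t\le1/h$ with $\Delta\ge c\min\{1,K\}$.*

*Proof.* (1) Let $\Pi$ be the orthogonal projection onto $V_*$. Choose finitely many unit vectors $e_l$ such that the vectors $(Xe_l)_+$ span $V_*$. Then $\max_l|\Phi_r(e_l)|\ge c\|\Pi r\|$, and $\Phi_r$ is $C\|\Pi r\|$-Lipschitz. So there is $\varrho\in(0,1/4)$ such that, for every $r$, we have $|\Phi_r|\ge c\|\Pi r\|$ on one of the balls of radius $2\varrho$ around the $e_l$.

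For each $l$, at least $cm$ neurons start with $u_j/\sigma$ within $\varrho$ of $e_l$. By Proposition 8(1), they remain within $2\varrho$ while $kH\le c\sigma$. In those rounds, $\mathcal D\ge cK\sigma\|\Pi r\|^2$.

The loss is bounded along the trajectory. By Lemma 11 and compactness of the residuals, $\|\Pi r\|\ge c$ whenever $\ell(f)\ge\ell_*+\zeta$. If $\ell(f)\ge\ell_*+\zeta$ in all of these rounds, then (7) gives
$$\Delta'\ge(1-2H)\Delta+cHK\sigma .$$
After $\lfloor c\sigma/H\rfloor$ rounds, $\Delta\ge cK\sigma^2-|\Delta_0|$. By (15), the last term is negligible for large $m$.

(2) Let $\iota>0$ be a small constant and put $\sigma_1=\iota\bar K^{-1/2}$, so that $K\sigma_1^2=\iota^2\min\{1,K\}$. If $\sigma\ge\sigma_1$, apply (1) with $\zeta=(\ell(0)-\ell_*)/2$.

Suppose $\sigma<\sigma_1$. While $kH\le\sigma_1$, neuron $j$ has norm at most $\sigma\|z_j\|+CkH$. By (15), $\rho\le\|f\|\le C\iota^2$ in these rounds.

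Since $\Phi_Y\not\equiv0$, there are a sign $s$ and a constant $c_4>0$ such that at least $cm$ neurons start with $\|z_j\|<1$ and $p,w>c_4\sigma$. We claim that these neurons satisfy
$$p^{(k)}\ge c_4\sigma+c_1kH/2,\qquad w^{(k)}\ge c_4\sigma+c_1\psi kH/2$$
for a constant $\psi$ independent of $\iota$. The first bound and $\|u\|\le\sigma+CkH$ give $p\ge\psi\|u\|$ for such a constant. Moreover, $p,w\le C\iota$ and $\sqrt\xi\le c_4\sigma$. For small $\iota$, Lemma 9(2) therefore propagates both bounds.

By Lemma 9(1), $\mathcal D\ge cKkH$ at round $k$. Summing (7) up to round $\lfloor\sigma_1/H\rfloor$ gives
$$\Delta\ge cK\sigma_1^2-|\Delta_0|-CK\xi\ge cK\sigma_1^2/2 .\qquad∎$$

**Proof of Theorem 2.** We have $K\xi\le c\min\{1,K\}$. The lower bound on $\Delta_t$ follows from Lemma 12(2) and Proposition 10. By convexity,
$$\Delta_t\le\langle Y,f_t\rangle\le C\|\theta_t\|^2/\alpha ,$$
which gives the lower bound on $\|\theta_t\|$. By Proposition 8(1), the right side is at most $CK$. Together with $\Delta_t\le\ell(0)$, this gives the upper bound. ∎

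**Proof of Theorem 3.** Put $B=\max\{1,2\sigma\sqrt{\log m}\}$. Choose $p_0$ so large that $\bar K^2B^4\kappa\to0$ and $\bar K^2\kappa/\sigma^2\to0$. On the event (15), Proposition 8 applies. It gives $\limsup_t\|\phi_t\|_\infty\le2C_0$, so $\limsup_t\|f_t\|\le CK$. This proves (1).

For (2), write $K=m^\nu$ with $\nu>0$. If $b+\delta>0$, apply Theorem 2. Otherwise $\sigma\ge1$, and we let the decay bring the weights into a bounded set.

Let $L$ be a large constant. Let $k_0$ be the first round with
$$\sigma_*:=(1-h)^{k_0S}\sigma\le L/\sqrt{\log m}.$$
For large $m$ we have $\sigma_*\ge L/(2\sqrt{\log m})$, and $k_0H\to\infty$. From round $k_0$ on, $\|\phi_t\|_\infty\le2L+2C_0$. By (7),
$$\Delta^{(k_0)}\ge-C(1-2H)^{k_0}-CK\xi=-o(1).$$

Since $\Phi_Y$ is homogeneous, Lipschitz and nonzero, there is a ball $\mathcal B\subset\mathbb R^d$, independent of $L$, with the following property. Every $u$ within sup-distance $2C_0$ of $[e^{-2},1]\cdot\mathcal B$ satisfies $|\Phi_Y(u)|\ge1$.

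The first-layer part of $\sigma_*z_j$ lies in $\mathcal B$ with probability at least $c\exp(-C/\sigma_*^2)\ge cm^{-4C/L^2}$, with $C$ independent of $L$. Choose $L$ so that $4C/L^2<\min\{\nu,1\}$. By Chebyshev's inequality, with probability tending to one, at least $m/K$ neurons have this property.

By Proposition 8(1), these neurons satisfy $|\Phi_Y(u_j)|\ge1$ during the $\lfloor1/H\rfloor$ rounds starting at $k_0$. They have $\mathcal D_j\ge c$ whenever $\rho$ is below a small constant. Hence $\mathcal D+\rho^2\ge c$ in all these rounds, and (7) gives $\Delta\ge c$ at their end. Proposition 10 completes the proof. ∎

### B.4 Proofs for Subsection 2.3

Under the hypotheses of Theorem 4 we have $K\ge1$. Proposition 8 applies with $B=1$ and $K\xi=K^2\kappa$. All neurons and the loss stay bounded by constants.

**Lemma 13.** *Fix $\zeta>0$. There is $c_5>0$ with the following property. If $\alpha\beta^2\le c_5$ and $K\xi\le c_5$, then $\mathcal D-2\langle r,f\rangle\ge c_5$ in every round that starts with the loss at distance at least $\zeta$ from all levels.*

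*Proof.* Suppose not. Then there is a sequence of such rounds, in networks of possibly different widths, with
$$\alpha\beta^2\to0,\qquad K\xi\to0,\qquad \mathcal D\le2\langle r,f\rangle+o(1).$$
Since $\langle r,f\rangle\le\Delta\le\ell(0)$, the numbers $\mathcal D$ are bounded.

Define the masses
$$\nu_j=\frac Km|\omega_j|\,\|\tilde u_j\|,\qquad M_F=\sum_{j:\,\tilde u_j\in F}\nu_j .$$
For $\nu_j>0$ put $\varphi_j=\Phi_r(\tilde u_j)/\|\tilde u_j\|$, so that $|\varphi_j|\le\gamma_j$. The maps $u\mapsto(Xu)_+$ and $u\mapsto\Phi_r(u)^2/\|u\|$ are Lipschitz. Replacing each $u_j$ by $\tilde u_j$ therefore changes $f$ and $\mathcal D$ by $O(K\xi)$. This gives
$$f=\sum_Ff_F+o(1),\qquad f_F=\frac Km\sum_{j:\,\tilde u_j\in F}\omega_j(X\tilde u_j)_+\in V_F,\qquad \|f_F\|\le CM_F,$$
and
$$c_0\sum_{j:\,\nu_j>0}\nu_j\Bigl(\frac{\gamma_j^2}{\|\tilde u_j\|}+\frac{\varphi_j^2}{|\omega_j|}\Bigr)\le\mathcal D+o(1). \tag{16}$$
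As the neurons are bounded, (16) implies
$$\sum_FM_F\,\gamma_F(r)^2\le C\mathcal D+o(1). \tag{17}$$

Pass to a subsequence along which $r\to r^\infty$ and every $M_F$ has a limit in $[0,\infty]$. Call $F$ **light** if this limit is finite, and **heavy** otherwise.

A neuron in a light face satisfies $\min\{|\omega_j|,\|\tilde u_j\|\}\le\sqrt{\alpha\beta^2M_F}\to0$. By (16) and $|\varphi_j|\le\gamma_j$, the sum of $\nu_j\varphi_j^2$ over these neurons tends to zero. By Cauchy–Schwarz, $\langle r,f_F\rangle\to0$ for every light face.

For heavy faces, (17) gives $r^\infty\perp V_F$. Apply Lemma 11 to the sum of these spaces, with the light faces forming the bounded remainder. It gives $\langle r,\sum_{F\text{ heavy}}f_F\rangle\to0$.

Thus $\langle r,f\rangle\to0$, and hence $\mathcal D\to0$. Let $V$ be the sum of the $V_F$ with $\lim M_F>0$. By (17), $r^\infty\perp V$. Also $\operatorname{dist}(f,V)\to0$. Lemma 11 gives $\ell(f)\to\ell_V$, a contradiction. ∎

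**Proof of Theorem 4.** We may assume that $4\zeta$ is less than the smallest gap between distinct levels. Take $K\xi$ small. By Proposition 8(2), the loss changes by at most $\zeta$ during any round. By (7) and Lemma 13, it decreases by at least $c_5H/2$ in every round that starts at distance at least $\zeta$ from all levels.

Let $U=\bigcup_V(\ell_V-\zeta,\ell_V+2\zeta)$. If $y\notin U$, a round that starts with loss at most $y$ also ends with loss at most $y$. Every real number lies at most $3\zeta$ below some $y\notin U$. Allowing for the two partial rounds, we obtain
$$\ell(f_t)\le\ell(f_s)+5\zeta\qquad\text{for all }s\le t .$$

Since $\ell\ge0$, infinitely many rounds start within $\zeta$ of one level $\ell_V$. After the first of them, every step lies between two such rounds. The last inequality then gives $|\ell(f_t)-\ell_V|\le6\zeta$. Replacing $\zeta$ by $\zeta/6$ proves both claims. ∎

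**Proof of Corollary 5.** Here $K\sigma^2=m\tau^2/\alpha\ge C$. By Lemma 12(1), $\ell(f_s)\le\ell_*+\zeta/2$ for some $s\le1/(\eta\beta)$. On the event (15), Theorem 4(1) applies with $\zeta/2$. It gives $\ell(f_t)\le\ell_*+\zeta$ for all $t\ge s$. ∎
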